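\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{Def}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\def \seq {\subseteq}
\def \qed {\hfill \vrule height6pt width 6pt depth 0pt}
\def \noi {\noindent}

\begin{document}

\title{On the Banks set (vis-a-vis the uncovered set) in spatial majority voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}

We study spatial majority voting with Euclidean preferences and show that the Banks set need not coincide with the uncovered set, even up to boundary points. In the plane, {\em five} voters suffice for an open set of uncovered policies to lie outside the Banks set. This happens on an open set of profiles for every odd number of voters from five and every even number from ten. It also happens with probability bounded away from zero in large electorates with independent standard normal ideal points. In three or more dimensions, with sufficiently many voters, the Banks set can be confined to an {\em arbitrarily small} ball while the uncovered set contains a three-dimensional ball of radius one. No such collapse in diameter is possible in the plane.

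\end{abstract}

\vskip3em

\noi {\em Keywords:} Spatial Voting Situations; Banks set; Uncovered set; Sophisticated voting.

\newpage

\section{Introduction}

\noi When majority rule has no Condorcet winner, the usual prediction is that the outcome will be uncovered (Miller 1980, McKelvey 1986). One of the main arguments for this prediction comes from amendment agendas. Sophisticated voting on such an agenda ends at the top of a chain of proposals, each of which beats all those below it, and a new proposal can take its place only by beating the whole chain (Shepsle and Weingast 1984). The tops of the chains that cannot be upset in this way form the Banks set. In a finite tournament the Banks set is contained in the uncovered set, and the inclusion can be strict (Banks 1985).\\

\indent The spatial model is less well understood. Penn (2006) carried the Banks set over to infinite policy spaces and found that it agrees with the uncovered set in the three-voter settings she studied. Feld, Godfrey and Grofman (2013) identified several families of Banks points for Euclidean voters in the plane. As far as we know, it has remained open whether the two sets agree for Euclidean voters in general. We show that they do not. In the plane, five voters can leave a whole disc of uncovered policies outside the Banks set. In three or more dimensions, the diameter of the Banks set can be an {\em arbitrarily small} fraction of that of the uncovered set.\\

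\indent One might suspect that these results follow from the finite examples, or that they come from ties. A finite example settles nothing here, because the space around it supplies a continuum of further proposals from which to build chains. Ties do matter elsewhere in this theory. Bhattacharya and Ciardiello (2022) show that with an even number of voters a singleton interior core, at which at most one voter has her ideal point, is never the uncovered set, whereas with an odd number it always is. Our results hold for both parities. They also hold when ties are treated so as to make the Banks set large and the uncovered set small.\\

\indent Section 2 sets out the model. Section 3 states, discusses and proves the results, and Section 4 concludes.

\section{Preliminary definitions and notation}

\noi The policy space is $\R^k,$ with the Euclidean norm $\|\cdot\|.$ There are $n$ voters. Voter $i$ has an ideal point $\bar{x}_i$ and the pay-off function $u_i(y)=-\|y-\bar{x}_i\|^2.$ A {\em voting situation} is given by the profile of ideal points.

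\begin{Def}[Domination by Majority Rule]
A policy $y$ beats a policy $z,$ written $y \succ z,$ if more than $n/2$ voters strictly prefer $y$ to $z.$ A cycle is a triple with $y_1 \succ y_2 \succ y_3 \succ y_1.$
\end{Def}

\begin{Def}[The Uncovered Set]
A policy $z$ covers $x$ if $z \succ x$ and every policy that beats $z$ also beats $x.$ The (Gillies) uncovered set $UC$ consists of the policies that nothing covers. The two-step set $T$ consists of the policies $x$ such that, for every $z \neq x,$ either $x \succ z$ or $x \succ y \succ z$ for some $y.$
\end{Def}

\noi Clearly $T \seq UC.$ The points of $T$ are also uncovered under the other common definition, in which $z$ must beat $x$ and everything that $x$ beats.

\begin{Def}[The Banks Set]
A chain is a set of policies that is linearly ordered by $\succ.$ The Banks set $B$ consists of the top elements of those chains $C$ for which no policy beats every member of $C.$
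\end{Def}

\noi Ties allow several variants of this definition (Banks and Bordes 1988), and an infinite chain need not have a top. We therefore work with a larger set.

\begin{Def}[The Wide Banks Set]
A set $C$ containing $x$ supports $x$ if $C$ contains no cycle, no member of $C$ beats $x,$ and no policy beats every member of $C.$ The wide Banks set $B^+$ consists of the policies that are supported by some set.
\end{Def}

\noi Thus $B \seq B^+.$ A policy in $T \setminus B^+$ is uncovered and is not a Banks point.\\

\noi For $u \in \R^k,$ let $m(u)$ be the largest number $h$ such that more than $n/2$ voters have $\ip{\bar{x}_i}{u} \geq h.$ We call $m$ the {\em median function}. It is continuous and positively homogeneous, and $m(-u)=-m(u)$ when $n$ is odd. If every ideal point moves by at most $\delta,$ then $m$ changes by at most $\delta$ on unit vectors.

\section{The results and some discussions}

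\noi The first two results concern the plane.\\

\noi {\bf Proposition 1} {\em Let $k=2,$ and let $n$ be odd and at least $5,$ or even and at least $10.$ There is a non-empty open set of profiles for each of which $T \setminus B^+$ contains an open disc. For $n=5,$ one such profile is
$$(0,0),\quad (70,0),\quad (50,50),\quad (25-D,\,15D),\quad (25+D,\,-15D)$$
with any sufficiently large $D,$ and the disc is centred at $(5,3).$}\\

\noi {\bf Proposition 2} {\em Let $k=2,$ and let the ideal points be independent standard normal vectors. There is a constant $\gamma>0$ such that, for all sufficiently large $n,$ the set $T \setminus B^+$ contains an open disc with probability at least $\gamma.$}\\

\noi With a third dimension the gap can be as large as one likes. We identify $\R^2$ and $\R^3$ with the subspaces of $\R^k$ spanned by the first two and the first three coordinate axes.\\

\noi {\bf Proposition 3} {\em Let $k \geq 3$ and $\varepsilon>0.$ There is a voting situation with an odd number of voters (depending on $\varepsilon$) in which $B^+$ lies within distance $\varepsilon$ of the origin, while $T$ contains the ball in $\R^3$ with centre $(0,0,2)$ and radius $1.$}\\

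\noi {\em Remark 1} Doubling every voter leaves $\succ$ unchanged, so Proposition 3 holds with an even number of voters too. The set $B^+$ is never empty (Fact 2 below). For $k=3,$ the proposition makes the Banks set negligible relative to the uncovered set in volume as well as in diameter.\\

\noi Compare Proposition 3 with what happens in two dimensions:\\

\noi {\bf Proposition $3^{\prime}$} {\em Let $k=2,$ and let $d$ be the diameter of $B^+.$ Then $UC$ lies within distance $4d$ of any point of $B^+.$}\\

\noi Proposition $3^{\prime}$ is essentially known. It combines the observation that generalized medians are Banks points (Feld et al.\ 2013) with the argument for McKelvey's (1986) yolk bound. We include the short proof.\\

\noi The proofs rest on two elementary facts and two lemmas.\\

\noi {\bf Fact 1} We have $y \succ z$ if and only if $\|z\|^2-\|y\|^2+2m(y-z)>0.$ In particular, if $b \geq 0$ and $m \geq -b$ on unit vectors, then $y \succ z$ whenever $\|z\|>\|y\|+2b.$\\

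\noi The first claim holds because $u_i(y)-u_i(z)=\|z\|^2-\|y\|^2+2\ip{\bar{x}_i}{y-z}.$ The second follows from $\|y-z\| \leq \|y\|+\|z\|.$\\

\noi {\bf Fact 2} The set $B^+$ is non-empty.\\

\noi To see this, take a maximal chain $C.$ No policy beats all its members. For $y \in C,$ the set of policies that $y$ does not beat is compact, by Fact 1. These sets have the finite intersection property, so they have a common point $x,$ and $C \cup \{x\}$ supports $x.$\\

\noi The first lemma describes a three-voter situation in the plane that has been altered in a narrow range of directions. Put
$$v_1=(0,0),\quad v_2=(70,0),\quad v_3=(50,50),$$
$$c=(25,0),\quad e=(15,1),\quad x=(5,3).$$
Let $\hat{e}=e/\|e\|,$ and let $m_0$ be the median function of three voters at $v_1,v_2,v_3.$ The reflections used in the proof come from Hartley and Kilgour's (1987) analysis of the three-voter uncovered set.\\

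\noi {\bf Lemma 1} {\em There is $\delta>0$ with the following property. Suppose that the median function of a voting situation in the plane satisfies, for unit vectors $u,$

(a) $|m(u)-m_0(u)| \leq \delta$ whenever $u$ is at distance at least $\delta$ from both $\pm\hat{e};$

(b) $m(u) \geq \min\{m_0(u),\ip{c}{u}\}-\delta$ for every $u;$

(c) $m(-\hat{e}) \geq \ip{c}{-\hat{e}}-\delta.$

\noi Then every policy within distance $\delta$ of $x$ belongs to $T \setminus B^+.$}\\

\noi {\bf Proof of Lemma 1.} If not, there are voting situations satisfying (a)--(c) with $\delta_j \to 0,$ with relations $\succ_j,$ and policies $x^j \to x$ that either all lie in $B^+$ or all lie outside $T.$ We pass to subsequences freely. Write $d_i(y)=\|y-v_i\|,$ and say that $v_i$ {\em prefers} $y$ to $z$ if $d_i(y)<d_i(z).$ We use the same word for $c.$ Fact 1, (a) and (b) give the following rule.

\begin{quote}
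$(\ast)$ Let $y^j \to y$ and $z^j \to z.$ Suppose that two of $v_1,v_2,v_3$ prefer $y$ to $z.$ Suppose also that $y-z$ is not parallel to $e,$ or that $c$ prefers $y$ to $z.$ Then $y^j \succ_j z^j$ for large $j.$
\end{quote}

\noi By (b) and Fact 1, for large $j$ we also have $y \succ_j z$ whenever $\|z\|>\|y\|+144.$ This keeps all the sequences below bounded.

We have $d_2(x)=d_3(x)=r,$ where $r^2=4234.$ Let $Q=\{y : d_2(y)<r,\ d_3(y)<r\},$ and let $\ell$ be the line $\{x+te : t \in \R\}.$ At the point $y=x+te,$
\begin{equation}
\begin{gathered}
d_2(y)^2=r^2-1944t+226t^2, \qquad d_3(y)^2=r^2-1444t+226t^2,\\
\|y-c\|^2-\|x-c\|^2=t(226t-594).
\end{gathered}
\end{equation}
Hence $d_3^2>1900$ on $\ell.$ Let $R=\{x+te : t \geq 2.6\}.$ On this ray $d_1 \geq 44.$

Let $v_i^*$ be the mirror image of $v_i$ in the opposite side of the triangle $v_1v_2v_3.$ Thus
$$v_1^*=\tfrac{700}{29}(5,2), \qquad v_2^*=(0,70), \qquad v_3^*=(50,-50).$$
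We use three policies $z_1,z_2,z_3 \in Q \setminus \ell,$ whose squared distances from the relevant points are as follows.
$$
\begin{array}{l|ccc|cc}
 & v_1 & v_2 & v_3 & v_2^* & v_3^* \\ \hline
z_1=(25,15) & 850 & 2250 & 1850 & 3650 & 4850\\
z_2=(35,10) & 1325 & 1325 & 1825 & 4825 & 3825\\
z_3=(25,10) & 725 & 2125 & 2225 & 4225 & 4225
\end{array}
$$

\noi {\em Case 1: each $x^j$ is supported by a set $C^j.$} For $i=1,2,3,$ some $y_i^j \in C^j$ is not beaten by $z_i.$ Let $y_i^j \to y_i.$ We shall locate the three limits and obtain a cycle.

Since $y_i^j$ does not beat $x^j,$ rule $(\ast)$ and (1) show that
\begin{equation}
y_i \in Q \ \text{ implies } \ y_i \in R.
\end{equation}

Next, suppose that two of $v_1,v_2,v_3$ prefer $z_i$ to $y_i.$ By $(\ast),$ the vector $y_i-z_i$ is then parallel to $e,$ and $\|y_i-c\| \leq \|z_i-c\| \leq 15.$ So $y_i$ is off $\ell$ and lies in the rectangle $[10,40] \times [8,17],$ which is contained in $Q.$ This contradicts (2). Therefore $y_i$ lies in one of the three lenses
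$$L_{ab}(z_i)=\{y : d_a(y) \leq d_a(z_i),\ d_b(y) \leq d_b(z_i)\}, \qquad 1 \leq a<b \leq 3.$$

The segment from $z_i$ to $v_3^*$ crosses the side $v_1v_2$ at a point $w.$ As $w$ is a convex combination of $v_1$ and $v_2,$ every $y \in L_{12}(z_i)$ has $\|y-w\| \leq \|z_i-w\|.$ Hence
$$d_3(y) \leq \|z_i-w\|+\|w-v_3\|=\|z_i-v_3^*\|.$$
In the same way, $d_2 \leq \|z_i-v_2^*\|$ on $L_{13}(z_i).$ The table now shows that all nine lenses, except possibly $L_{12}(z_1)$ and $L_{13}(z_2),$ are contained in $Q.$ Since $d_1 \geq 44$ and $d_3^2>1900$ on $R,$ the only one of the nine that can meet $R$ is $L_{23}(z_3).$ So (2) gives
$$y_1 \in L_{12}(z_1),\ d_3(y_1) \geq r; \qquad y_2 \in L_{13}(z_2),\ d_2(y_2) \geq r; \qquad y_3 \in L_{23}(z_3) \cap R.$$
We compare these points in turn.

\begin{itemize}
\item {\em $v_1$ and $v_2$ prefer $y_1$ to $y_2.$} We have $d_2(y_1)<r \leq d_2(y_2).$ Also $y_2 \notin Q,$ so $y_2 \notin L_{13}(z_1).$ Since $d_3(y_2) \leq d_3(z_2)<d_3(z_1),$ this forces $d_1(y_2)>d_1(z_1) \geq d_1(y_1).$

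\item {\em $v_1$ and $v_3$ prefer $y_2$ to $y_3.$} We have $d_1(y_2) \leq \sqrt{1325}<44 \leq d_1(y_3)$ and $d_3(y_2)^2 \leq 1825<1900<d_3(y_3)^2.$

\item {\em $v_2$ and $v_3$ prefer $y_3$ to $y_1.$} We have $d_3(y_3)^2 \leq 2225<r^2 \leq d_3(y_1)^2.$ By (1), $y_3=x+te$ with $2.6 \leq t \leq 5,$ and so $d_2(y_3)<30.$ But $d_2(y_1) \geq 70-\sqrt{850}>40.$
\end{itemize}

Finally, $y_3$ is on $\ell,$ and $y_2$ is strictly above $\ell$ because $d_3(y_2)^2<1900.$ The point $y_1$ lies in $[22,30] \times [-30,30]$ and has $d_3(y_1) \geq r.$ So its second coordinate is negative, and it is strictly below $\ell.$ Thus no difference of two of these points is parallel to $e.$ By $(\ast),$ the points $y_1^j,y_2^j,y_3^j$ form a cycle in $C^j$ for large $j,$ a contradiction.\\

\noi {\em Case 2: no $x^j$ lies in $T.$} Choose $z^j \neq x^j$ that $x^j$ does not beat in one or two steps, and let $z^j \to z.$

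Suppose first that $z \neq x.$ By $(\ast)$ and (1), either two of $v_1,v_2,v_3$ are at least as close to $z$ as to $x,$ or $z=x+te$ with $0<t<3.$ In the latter event $z \in Q.$ So in both events there are distinct $a,b$ with $d_a(z) \leq d_a(x)$ and $d_b(z) \leq d_b(x).$ Since $x$ is inside the triangle, the third index $i$ has $d_i(z)>d_i(x).$

Let $\tilde{z}$ be the mirror image of $z$ in the line $v_iv_a,$ so that $d_b(\tilde{z})=\|z-v_b^*\|.$ Suppose that this exceeds $d_b(x).$ Then $\tilde{z} \neq z.$ For $y$ strictly between $z$ and $\tilde{z}$ and close to $\tilde{z},$ the points $v_i,v_a$ prefer $y$ to $z,$ and $v_i,v_b$ prefer $x$ to $y.$ These conditions are open, so we may move $y$ slightly to make neither $y-x$ nor $y-z$ parallel to $e.$ Then $(\ast)$ gives $x^j \succ_j y \succ_j z^j,$ a contradiction. Hence
$$\|z-v_b^*\| \leq d_b(x), \qquad \text{and likewise} \qquad \|z-v_a^*\| \leq d_a(x).$$
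Now $d_1(x)+r<71,$ while $v_1^*$ is at distance more than $98$ from both $v_2^*$ and $v_3^*.$ So $\{a,b\}=\{2,3\}.$ The midpoint of $v_2^*$ and $v_3^*$ is $z_3,$ and the parallelogram law gives $\|z-z_3\|^2 \leq 4234-4225=9.$ Consequently $z \notin \ell,$ $d_2(z)>43$ and $d_3(z)>44.$ The point $x+3e=(50,6)$ has $d_2<21$ and $d_3=44.$ So $(\ast)$ gives $x^j+3e \succ_j z^j$ for large $j.$ By (1), $c$ prefers $x$ to $x+3e,$ so (c) and Fact 1 give $x^j \succ_j x^j+3e$ for large $j.$ This is again a contradiction.

It remains to consider $z=x.$ Write $z^j=x^j+s_ju^j,$ where $0<s_j \to 0$ and $u^j$ tends to a unit vector $u.$ The vectors $g_i=v_i-x$ span the plane positively, so $\ip{g_i}{u}<0$ for some $i.$ Let $a,b$ be the other indices. There is a direction perpendicular to $g_i$ along which $\ip{g_a}{\cdot}$ increases and $\ip{g_b}{\cdot}$ decreases. Moving far in this direction from $u/2,$ we find $w$ with
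$$\ip{g_i}{u}<\ip{g_i}{w}<0, \qquad \ip{g_a}{w}>\ip{g_a}{u}, \qquad \ip{g_b}{w}<0.$$
We may assume that neither $w$ nor $w-u$ is parallel to $e.$ The inequalities give $m_0(-w)>\ip{x}{-w}$ and $m_0(w-u)>\ip{x}{w-u}.$ By (a) and Fact 1, $x^j \succ_j x^j+s_jw \succ_j z^j$ for large $j,$ a final contradiction. \qed\\

\noi The second lemma concerns voters at the vertices of a regular polygon. For $y \in \R^k,$ let $y'$ be its projection on $\R^2.$ Let $p \geq 3$ be odd, and place one voter at each vertex of a regular $p$-gon in $\R^2$ with centre $0$ and circumradius $1/\sin(\pi/2p).$ Denote their majority relation by $\rhd$ and their median function on $\R^2$ by $\mu.$ By Fact 1,
\begin{equation}
y \rhd z \quad \Longleftrightarrow \quad \|z\|^2-\|y\|^2+2\mu(y'-z')>0.
\end{equation}

On the unit circle, $\mu$ is odd and has period $2\pi/p.$ There are $2p$ equally spaced directions perpendicular to a vertex. In each of them, that vertex is the median, and it remains so when the direction turns by at most $\pi/2p.$ Therefore $|\mu(u)|=\sin s/\sin(\pi/2p),$ where $s \in [0,\pi/2p]$ is the angle from $u$ to the nearest such direction. In particular,
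\begin{equation}
2ps/\pi \leq |\mu(u)| \leq 1.
\end{equation}
By Fact 1, $y \rhd z$ whenever $\|z\|>\|y\|+2.$ Let $\Delta$ be the closed disc in $\R^2$ with centre $0$ and radius $5.$\\

\noi {\bf Lemma 2} {\em (i) For every $a \in \R^2$ there is an open subset $W$ of $\R^2,$ contained in $\Delta \setminus \{a\}$ and of area at least $2,$ such that $z \rhd y$ whenever $z \in W$ and $y'=a.$

(ii) Let $K$ be a closed ball in $\R^k$ centred at $0.$ If $p$ is sufficiently large, then every compact set $C \seq K$ whose projection meets $\Delta$ in area at least $2$ contains points $y_1 \rhd y_2 \rhd y_3 \rhd y_1$ with distinct projections.}\\

\noi {\bf Proof of Lemma 2.} (i) By (3), it is enough to have $z \rhd a$ for $z \in W.$ If $\|a\|>3,$ take the open unit disc. Otherwise take
$$W=\{z \in \R^2 : z \rhd a\}=\{a+tu : \|u\|=1,\ 0<t<2(\mu(u)-\ip{a}{u})\},$$
which lies in $\Delta.$ Since $\mu-\ip{a}{\cdot}$ is odd, the area of $W$ is the integral of $(\mu(u)-\ip{a}{u})^2$ over the unit circle. A function of period $2\pi/p$ is orthogonal to the linear functions. So the area is at least $\int \mu^2,$ which is at least $2\pi/3$ by (4).\\

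\noi (ii) We count cycles as one does in a quasi-random tournament (Chung and Graham 1991). For each $p,$ let $f_p$ be a function on the unit circle with $|f_p| \leq 1,$ mean zero and period $2\pi/p.$ Write $f_p(v)$ for $f_p(v/\|v\|).$ We claim that, as $p \to \infty,$
\begin{equation}
\sup_{|\phi|,|\psi| \leq 1} \left| \int_\Delta \int_\Delta f_p(a-b)\,\phi(a)\,\psi(b)\,da\,db \right| \longrightarrow 0.
\end{equation}
By the Cauchy--Schwarz inequality, the square of this supremum is at most
$$25\pi \int_\Delta \int_\Delta \left| \int_\Delta f_p(a_1-b)\,f_p(a_2-b)\,db \right| da_1\,da_2.$$
Fix $a_1 \neq a_2.$ Off the line through these points, the map from $b$ to the pair of directions of $a_1-b$ and $a_2-b$ is a local diffeomorphism. So the inner integral is the integral of $f_p(u_1)f_p(u_2)$ against a fixed integrable function on the torus. Approximating that function by step functions shows that the integral tends to zero. Dominated convergence gives (5).

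Let $A$ be an integer bounding $\|y\|^2$ on $K,$ and let $\eta$ be the reciprocal of a large integer. Cover $K$ by the $A/\eta$ shells $i\eta \leq \|y\|^2 \leq (i+1)\eta.$ The part of $C$ in one of these shells has a projection that meets $\Delta$ in a set $S$ of area at least $2\eta/A.$ Fix $\eta$ so small that $\pi(100\eta)^2 \leq \frac{1}{100} \cdot 2\eta/A.$ This choice does not depend on $p$ or $C.$ By (5), the terms $o(1)$ below tend to zero uniformly in $S.$

Draw $a_1,a_2,a_3$ independently and uniformly from $S,$ and let $\sigma_{ij}$ be the sign of $\mu(a_i-a_j).$ Almost surely, the indicator of the event $\sigma_{12}=\sigma_{23}=\sigma_{31}$ equals
$$\tfrac{1}{4}(1+\sigma_{12}\sigma_{23}+\sigma_{23}\sigma_{31}+\sigma_{31}\sigma_{12}).$$
Conditioning on $a_3$ and applying (5) to the sign of $\mu$ shows that $\sigma_{12}\sigma_{23}$ has expectation $o(1).$ The other two products behave in the same way. So the event has probability $1/4+o(1).$

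Call a pair $a_i,a_j$ {\em bad} if $\|a_i-a_j\|<100\eta,$ or if $|\mu|<1/100$ at the unit vector in the direction of $a_i-a_j.$ The first possibility has probability at most $1/100.$ By (4), the directions with $|\mu|<1/100$ make up at most $1/100$ of the circle. Applying (5) to their indicator minus its mean, we see that the second possibility has probability at most $1/100+o(1).$ Hence one of the three pairs is bad with probability at most $6/100+o(1).$

For large $p$ there is therefore a triple with no bad pair and with equal signs, which we may take to be positive after relabelling. Choose $y_i \in C$ in our shell with $y_i'=a_i.$ Then
$$\|y_2\|^2-\|y_1\|^2+2\mu(a_1-a_2) \geq -\eta+2\eta>0,$$
so $y_1 \rhd y_2.$ Similarly $y_2 \rhd y_3 \rhd y_1.$ \qed\\

\noi {\bf Proof of Proposition 1.} Take $\delta$ from Lemma 1. Place one voter at each of $v_1,v_2,v_3$ if $n$ is odd, and two at each if $n$ is even. Divide the remaining voters equally between the two points $c \pm D(-1,15).$ For large $D,$ conditions (a)--(c) hold with no error term:

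\begin{itemize}
\item In the directions covered by (a), one of the two distant points projects above all of $v_1,v_2,v_3,$ and the other projects below them. So $m=m_0$ there.
\item In every direction $u,$ two of the $v_i$ project to at least $m_0(u),$ and one of the distant points projects to at least $\ip{c}{u}.$ The voters at these three points form a majority, which gives (b).
\item In the direction $-\hat{e},$ the point $v_1$ and both distant points project to at least $\ip{c}{-\hat{e}}.$ They carry $n-2$ voters if $n$ is odd and $n-4$ if $n$ is even. This is a majority, which gives (c).
\end{itemize}

\noi So (a)--(c) still hold after each ideal point is moved by at most $\delta,$ and Lemma 1 applies. \qed\\

\noi {\bf Proof of Proposition 2.} Let $g$ be the median function of the five-voter profile just constructed, regarded as a function of the angle $\theta.$ Choose a smooth function $G$ with $G(\theta+\pi)=-G(\theta)$ and $|G-g| \leq \delta/2.$ Let $E$ be the event that $|\lambda m-G| \leq \delta/2$ on the unit circle for some $\lambda>0.$ Rescaling a profile rescales $m,$ $T$ and $B^+$ together. So on $E,$ Lemma 1 shows that $T \setminus B^+$ contains an open disc.

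Put $\phi(\theta)=\frac{1}{2}G'(\theta-\pi/2).$ This function has mean zero, and its integral over the half-circle centred at $\theta$ is $G(\theta).$ Let $P_0$ be the standard normal law. For small $t>0,$ let $P_t$ have density $1+t\phi(\arg v)$ with respect to $P_0.$ Uniformly over unit vectors $u$ and bounded $s,$
$$P_t\left\{v : \ip{v}{u}>\frac{ts}{\sqrt{2\pi}}\right\}=\frac{1}{2}+\frac{t\,(G(u)-s)}{2\pi}+O(t^2).$$
Half-planes form a Vapnik--Chervonenkis class. Hence there is an absolute constant $M$ such that, for $n$ independent draws from any law on $\R^2,$ with probability at least $1/2$ the frequency of every half-plane is within $M/\sqrt{n}$ of its probability (see Devroye and Lugosi 2001, Chapters 3 and 4).

Take $t=8\pi M/(\delta\sqrt{n})$ and $s=G(u) \pm \delta/2.$ For large $n,$ the displayed probability then differs from $1/2$ by more than $M/\sqrt{n}.$ So with probability at least $1/2$ under $P_t^n,$ the function $\sqrt{2\pi}\,m/t$ lies everywhere between $G-\delta/2$ and $G+\delta/2.$ Thus $P_t^n(E) \geq 1/2.$ By the Cauchy--Schwarz inequality,
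$$\tfrac{1}{4} \leq P_t^n(E)^2 \leq P_0^n(E)\,(1+t^2 \max \phi^2)^n.$$
The last factor is bounded, because $nt^2$ does not depend on $n.$ \qed\\

\noi {\bf Proof of Proposition 3.} Fix $L \geq \max\{3,10/\varepsilon\}.$ We construct a situation in which $B^+$ lies within distance $10$ of the origin and $T$ contains the ball $X$ in $\R^3$ with centre $(0,0,2L)$ and radius $L.$ Rescaling by $1/L$ then proves the proposition. In this proof $y_3$ denotes the third coordinate of $y.$

Let $K$ be the closed ball in $\R^k$ with centre $0$ and radius $20L,$ and choose an odd $p$ as in Lemma 2(ii). Put $o=(0,0,4L).$ For $l=1,\dots,2p,$ let $e_l$ be the unit vector in $\R^2$ at angle $\pi l/2p.$ There are $7p$ voters:

\begin{itemize}
\item $3p$ {\em inner} voters, three at each vertex of the polygon of Lemma 2;
\item $2p$ pairs of {\em outer} voters, at $o \pm De_l,$ where $D$ is large.
\end{itemize}

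\noi The idea is that the outer voters almost cancel one another, except when the two policies being compared have nearly the same projection on $\R^2.$ These exceptional comparisons are enough to make the points of $X$ uncovered. But a set supporting a distant policy would need so many of them that it would contain a cycle.\\

\noi {\em Counting votes.} Put $q(y)=\|y-o\|^2.$ When $z$ is replaced by $y,$ the two voters of pair $l$ gain
$$q(z)-q(y) \pm 2D\ip{e_l}{y-z}.$$
For $v \in \R^2,$ let $\nu(v)$ be the $\frac{3p+1}{2}$-th smallest of the $2p$ numbers $|\ip{e_l}{v}|.$ At most one of these numbers is less than $\nu_0\|v\|,$ where $\nu_0=\sin(\pi/4p).$ In particular $\nu(v) \geq \nu_0\|v\|.$ Define
$$F(y,z)=q(z)-q(y)-2D\,\nu(y'-z').$$
A majority consists of $(7p+1)/2$ voters. We have four rules.

\begin{itemize}
\item[(R1)] {\em If $F(y,z)>0,$ then $y \succ z.$} Every pair gives $y$ at least one vote, and at least $(3p+1)/2$ pairs give it two.

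\item[(R2)] {\em If $F(y,z)<0$ and all inner voters strictly prefer $z$ to $y,$ then $z \succ y.$} At least $(p+1)/2$ pairs give $z$ a vote, in addition to the $3p$ inner votes.

\item[(R3)] {\em Given $\alpha>0,$ the following holds for large $D$: if $y,z \in K,$ $y \rhd z$ and $\|y'-z'\| \geq \alpha\|y-z\|,$ then $y \succ z.$} Since $|q(z)-q(y)| \leq 48L\|y-z\|$ on $K,$ at least $2p-1$ pairs give $y$ a vote. So do at least $3(p+1)/2$ inner voters.

\item[(R4)] {\em If $\|z\|>\|y\|+8L,$ then $y \succ z.$} Here $y \rhd z,$ and every pair gives $y$ a vote because $q(y)<q(z).$
\end{itemize}

\noi {\em The wide Banks set is small.} Suppose that $\|x\|>16L.$ By (R4), every policy that does not beat $x$ has norm greater than $8L,$ and is therefore beaten by the origin. So $x \notin B^+.$ Thus $B^+ \seq K.$

Suppose now that, along a sequence $D \to \infty,$ there are policies $x^D$ with $\|x^D\|>10$ that are supported by sets $C^D.$ After passing to a subsequence, $x^D \to x,$ and the closures of $C^D \cap K$ converge in the Hausdorff metric to a compact set $C.$ Take $W$ from Lemma 2(i), with $a=x'.$

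Let $z \in W.$ Some $y^D \in C^D$ is not beaten by $z,$ and $y^D \in K$ by (R4). Let $y \in C$ be the limit of a subsequence of these points. We claim that $y'=z.$ If not, (R3) shows that $z \rhd y$ fails. Hence $y' \neq x',$ by the choice of $W,$ and $\|y\| \leq \|z\|+2 \leq 7.$ Since $\|x\| \geq 10,$ we have $y \rhd x.$ Then (R3) gives $y^D \succ x^D$ for large $D$ in the subsequence. This is impossible, since $C^D$ supports $x^D.$

So the projection of $C$ contains $W.$ By Lemma 2(ii), $C$ contains a cycle of $\rhd$ whose points have distinct projections. By (R3), nearby points of $C^D$ form a cycle of $\succ$ for large $D,$ a contradiction. Hence $B^+$ lies within distance $10$ of the origin for all large $D.$\\

\noi {\em The two-step set is large.} An inner voter at $v$ loses $\ip{y-x}{x+y-2v}$ when $x$ is replaced by $y.$ So there is $\tau \in (0,1),$ independent of $D,$ such that all inner voters strictly prefer $x$ to $y$ whenever
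\begin{equation}
x,y \in K \cap \R^3, \qquad L \leq x_3<y_3, \qquad \|y'-x'\| \leq \tau(y_3-x_3).
\end{equation}

Fix $x \in X,$ so that $\|x\| \leq 3L$ and $L \leq x_3 \leq 3L.$ The lower bounds required of $D$ in what follows are uniform in $x$ and in the other policies considered. First we show that
\begin{equation}
y \in K \cap \R^3,\quad y_3=4L,\quad F(y,x)<0 \qquad \Longrightarrow \qquad x \succ y.
\end{equation}
If (6) holds, this follows from (R2). If not, it follows from (R3), because $\|y\|>\|x\|+2.$

Now let $z \neq x.$ We must show that $x$ beats $z$ in one or two steps. If $z \notin \R^3,$ every voter strictly prefers its projection on $\R^3,$ so it is enough to treat $z \in \R^3.$ By (R4) we may also assume that $\|z\| \leq 11L.$

Suppose first that $F(z,x)<0.$ If $z_3=4L,$ then (7) gives $x \succ z.$ Otherwise, choose a unit vector $u \in \R^2$ of which $z'-x'$ is a non-negative multiple, and put $y(\lambda)=(z'+\lambda u,\,4L)$ for $0 \leq \lambda \leq 1.$ These points lie in $K.$ Since $\nu$ is positively homogeneous,
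$$F(y(\lambda),x)=F(y(\lambda),z)+F(z,x).$$
Moreover $F(y(0),z)=(4L-z_3)^2>0,$ while $F(y(1),z)<0$ for large $D.$ By continuity, there is $\lambda$ with $0<F(y(\lambda),z)<-F(z,x).$ Then (7) and (R1) give $x \succ y(\lambda) \succ z.$

Suppose instead that $F(z,x) \geq 0.$ Then
$$0 \leq 2D\nu_0\|z'-x'\| \leq q(x)-q(z) \leq 48L\|z-x\|.$$
So for large $D$ the direction of $z-x$ is as close to vertical as we wish. It cannot point downwards. For then the third coordinate of $2o-x-z$ would be at least $2L,$ and $q(x)-q(z)=\ip{z-x}{2o-x-z}$ would be negative. Hence $h=z_3-x_3>0,$ and we may assume that $\|z'-x'\| \leq \tau h/4.$ Put
$$y=\tfrac{1}{2}(x+z)+(\tau h/4,\,0,\,0).$$
Each of $y-x$ and $z-y$ has third coordinate $h/2$ and a projection on $\R^2$ of length between $\tau h/8$ and $3\tau h/8.$ By (6), all inner voters strictly prefer $x$ to $y$ and $y$ to $z.$ By (R3), $x \succ y \succ z.$ Thus $X \seq T$ for all large $D.$ \qed\\

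\noi {\bf Proof of Proposition $3^{\prime}$.} For a unit vector $u,$ consider the line $H=\{y : \ip{y}{u}=m(u)\}.$ Each of its closed sides contains at least half of the ideal points, so no policy beats its own projection on $H.$ Let $x \in H$ be a median of the projections of the ideal points on $H.$ One point of $H$ can beat another only if it is strictly closer to $x.$ Hence $H$ supports $x,$ and $H$ meets $B^+.$

Now put the origin at any point of $B^+.$ Then $|m(u)| \leq d$ for all unit vectors $u.$ Let $\|z\|>4d.$ By Fact 1, the origin beats $z.$ Moreover, any policy that beats the origin has norm at most $2d,$ and so beats $z.$ Thus the origin covers $z.$ \qed\\

\noi {\em Remark 2} The policy space is often taken to be a compact convex set. In the proofs of Propositions 1 and 3, the intermediate policies of the two-step paths and the policies used to challenge a supporting set all lie in a fixed ball. Both propositions therefore remain true for every convex policy space containing that ball.

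\section{Concluding remarks}

\noi We end with an implication for the use of the uncovered set. It has been proposed as a description of the outcomes that a legislature can reach (Bianco et al.\ 2004). With an odd number of voters and a non-empty core it reduces to the core (Cox 1987). Bhattacharya et al.\ (2018) and Bhattacharya and Ciardiello (2022) showed that ties can destroy this agreement. The results above reveal a different limitation, which does not depend on ties. Suppose that a committee votes sophisticatedly on an amendment agenda that no further proposal can upset. Then the outcome lies in $B.$ Propositions 1 and 2 show that an open set of uncovered policies may be out of such a committee's reach. Proposition 3 shows that, with three issues, the procedure may all but determine the outcome even though the uncovered set is large.\\

\indent We have not determined whether the probability in Proposition 2 tends to one, or whether the Banks set can occupy an arbitrarily small fraction of the {\em area} of the uncovered set in the plane.

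\end{document}
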